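\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Fb}{\overline{\mathbf{F}}}
\newcommand{\Gb}{\overline{\mathbf{G}}}
\newcommand{\Fs}{\overline{F}^{\ast}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}
\begin{document}

\begin{center}
{\Large\textbf{The attainable limit laws of bias-reduced tail index
estimators under random truncation}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

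\noindent A Pareto-type variable with tail index $\gamma_1$ and second-order
parameter $\rho_1<0$ is right-truncated by an independent variable whose
distribution $\G$ is continuous with unbounded support. For second-order
Pareto-type $\G$ with index $\gamma_2>\gamma_1$, Haouas, Necir and Brahimi
gave an estimator of $\gamma_1$ whose error, multiplied by $\sqrt k$, is
asymptotically centred normal for every intermediate sample fraction $k$ at
which the second-order term is $O(k^{-1/2})$. We determine all the laws that
can replace the normal one, when the same limit is required for all these $k$
and all distributions with $(\gamma_1,\rho_1)$ in a given open set. For
Pareto-type $\G$ with any index $\gamma_2$, they are the laws giving an interval
of any fixed length around $x$ at least a constant times $\exp(-|x|^u)$, for
every $u$ above the infimum of $2+(1+\gamma_1/\gamma_2)/|\rho_1|$ over that
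set. They include purely atomic laws and, when $|\rho_1|$ is bounded, laws with
tails lighter than normal. We give the exact criterion for every $\G$. It shows
that an error $o_{\PP}(k^{-1/2})$ is attainable if and only if
$\Gb(cx)/\Gb(x)\rightarrow0$ for some $c>1$. The lower bound holds at a fixed
distribution, with $\G$ known, and assumes no regularity of the estimator.
\medskip

\noindent\textbf{Keywords:} Bias reduction; Extreme value index; Limit law;
Lower bound; Random truncation; Second-order parameter.\medskip

\noindent\textbf{AMS 2020 Subject Classification:} 62G32, 62G20, 62N02, 60F05.

\section{\textbf{Introduction}}

\noindent Let $\mathbf X$ and $\mathbf Y$ be independent positive random
variables with continuous distribution functions (df's) $\F$ and $\G$, and
suppose that a copy of the pair is recorded only if $\mathbf X\le\mathbf Y$.
Our only further assumption on $\G$ is that $\Gb:=1-\G$ never vanishes. We also
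allow $\mathbf Y\equiv\infty$, which is the case of complete data. We condition
on the number $n$ of recorded pairs. These pairs $(X_i,Y_i)$, $1\le i\le n$,
are then independent with common law
\[
P_{\F}(dx,dy):=p^{-1}\mathbf 1(x\le y)\,d\F(x)\,d\G(y),
\qquad p:=\PP(\mathbf X\le\mathbf Y).
\]
The df $F^\ast$ of $X_i$ has tail $\Fs(x)=p^{-1}\int_x^\infty\Gb\,d\F$. Write
$\mathbb U_{\F}(t):=\F^{\leftarrow}(1-1/t)$, and similarly for $F^\ast$. We
work under the second-order condition
\begin{equation}\label{so}
\lim_{t\rightarrow\infty}
\frac{\mathbb U_{\F}(tx)/\mathbb U_{\F}(t)-x^{\gamma_1}}{\A_{\F}(t)}
=x^{\gamma_1}\frac{x^{\rho_1}-1}{\rho_1},\qquad x>0.
\end{equation}
Here $\gamma_1>0$, $\rho_1<0$, the sign of $\A_{\F}$ is eventually constant,
and $|\A_{\F}|$ is regularly varying with index $\rho_1$. Put
$\A_0(t):=\A_{\F}(1/\Fb(\mathbb U_{F^\ast}(t)))$. A sequence of integers
$k=k_n$ is called \emph{admissible} if
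\[
k\rightarrow\infty,\qquad k/n\rightarrow0,\qquad \sqrt k\,\A_0(n/k)=O(1).
\]

When $\Gb$ is regularly varying with index $-1/\gamma_2$, estimators of
$\gamma_1$ were proposed by \citet{GS}, \citet{WW}, \citet{BMNa,BMNb} and
\citet{MNB}. For complete data, the leading bias of Hill's estimator can be
removed once $\rho_1$ has been estimated \citep{Peng,CGP}. \citet{HNB} extended
Peng's correction to truncated data. Their Theorem 2.2 states that, if
$\gamma_1<\gamma_2$ and $\G$ also satisfies a second-order condition, then
\begin{equation}\label{hnb}
\sqrt k\,(\widehat\gamma_1-\gamma_1)\toD\mathcal N(0,\sigma_\ast^2)
\quad\text{for admissible }k.
\end{equation}

The lower bounds known to us concern complete data. Minimax bounds are due to
\citet{HW}, \citet{D98,D01} and \citet{Novak}, and the cost of adaptation is
studied by \citet{CK} and \citet{BT}. \citet{BBW} proved a convolution theorem
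for regular estimators. Recently, \citet{Zhou} bounded the length of honest
confidence sets when the second-order exponent is unknown. All these results
require good behaviour under alternatives that move with $n$. By contrast,
\eqref{hnb} is a statement about each fixed $\F$, and the two kinds of
asymptotics can differ greatly in nonparametric problems \citep{BLZ}.
\medskip

\noindent We ask how far \eqref{hnb} can be improved without further assumptions
on $\F$. The variance alone is not informative, since replacing $k$ by a large
multiple of $k$ makes it as small as desired. We therefore look for the whole
set of possible limits.

An \emph{estimator} is a family of statistics $T=(T_{n,k})$, which may use all
$n$ pairs and an independent randomization. Throughout, $\Theta$ is a non-empty
open subset of $(0,\infty)\times(-\infty,0)$, and $\mathcal F(\Theta)$ is the
set of df's $\F$ as above with $(\gamma_1,\rho_1)\in\Theta$. Given $\G$, a
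probability law $Q$ on $\R$ is \emph{attainable on} $\Theta$ if some estimator
satisfies
\begin{equation}\label{att}
\sqrt k\,(T_{n,k}-\gamma_1)\toD Q\quad\text{for every admissible }k,
\end{equation}
for every $\F\in\mathcal F(\Theta)$. We characterize the attainable laws for
every $\G$ and $\Theta$. To our knowledge, the characterization is new for
complete data too.

Randomization is only a convenience here. The rank vector of $(X_1,\dots,X_n)$,
numbered by $R\in\{1,\dots,n!\}$, is uniform and independent of the unordered
sample. The conditional quantile of $T_{n,k}$ given the unordered sample, taken
at level $(R-1/2)/n!$, is therefore a non-randomized statistic whose df is
within $1/n!$ of that of $T_{n,k}$.

Our estimators do not use the product-limit estimator. Call the $i$th pair a
\emph{trial in window} $m\in\mathbb Z$ if $e^{m-1}<X_i\le e^m<Y_i$, and call
the trial a \emph{success} if $X_i\le e^{m-1/2}$. Whatever $\G$ is, such a
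trial succeeds with probability
\begin{equation}\label{sm}
s_m:=\frac{\Fb(e^{m-1})-\Fb(e^{m-1/2})}{\Fb(e^{m-1})-\Fb(e^m)}.
\end{equation}
As $m\rightarrow\infty$, this tends to $s:=1/(1+e^{-1/(2\gamma_1)})$, and
\[
\gamma_1=g(s):=\frac{1}{2\log(s/(1-s))}.
\]
With $r:=e^{\rho_1/\gamma_1}$, the combination $(s_m-rs_{m-1})/(1-r)$ cancels
the second-order term, as in Richardson's and Aitken's extrapolations. Moving
to lower windows gives a sequence of estimators with decreasing variances and
increasing residual biases. We merge them into one estimator whose limit law
is exactly the prescribed one.

Several ingredients have precedents. Ratios of counts on a geometric grid are
used by \citet{CK}. The first step of the merging is in the spirit of
\citet{Lepski} and \citet{DLLO}. The lower bound changes the tail index beyond
a high threshold, as in \citet{HW}. It passes from pointwise convergence to
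locally uniform bounds by Baire's theorem, a classical device used in
statistics by \citet{PvZ}, among others.

Section~\ref{sec2} states the results and Section~\ref{sec3} applies them to
three kinds of truncation. Section~\ref{sec4} contains the proofs, which rest
on two lemmas established in the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent The truncation enters through
\[
\Phi(c):=\liminf_{x\rightarrow\infty}\frac{\Gb(x)}{\Gb(cx)}\in[1,\infty],
\quad c\ge1,\qquad\text{and}\qquad
\beta:=\sup_{c>1}\frac{\log\Phi(c)}{\log c}\in[0,\infty].
\]
The function $\Phi$ is non-decreasing and satisfies
$\Phi(cc')\ge\Phi(c)\Phi(c')$. For Pareto-type $\G$ we have
$\Phi(c)=c^{1/\gamma_2}$ and $\beta=1/\gamma_2$. For complete data,
$\Phi\equiv1$ and $\beta=0$.

We say that $Q$ satisfies condition $\mathcal C(\gamma_1,\rho_1)$ if for every
$\delta>0$ there is $C\ge1$ such that, for all $x\in\R$,
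\begin{equation}\label{C}
Q([x-\delta,x+\delta])\ge
\exp\Big\{-C(1+|x|)^{2+1/|\rho_1|}\,
\Phi\big(C(1+|x|)^{\gamma_1/|\rho_1|}\big)\Big\},
\end{equation}
where $e^{-\infty}:=0$. The \emph{order} $\kappa(Q)$ is the infimum of those
$u>0$ for which
\[
\inf_{x\in\R}e^{|x|^u}Q([x-\delta,x+\delta])>0\quad\text{for every }\delta>0,
\]
with $\inf\emptyset:=\infty$. A law of finite order has support $\R$, and
non-degenerate normal laws have order $2$. The critical order is
\[
\kappa^\ast(\gamma_1,\rho_1):=2+\frac{1+\beta\gamma_1}{|\rho_1|}.
\]
We begin with the lower bound. It allows the limit to depend on $\F$, as it
does in \eqref{hnb}. Its second part shows that the normalization $\sqrt k$
cannot be increased in order, whatever the truncation.

\begin{theorem}\label{T1}
Fix $\G$ and $\Theta$, and let $T$ be any estimator, possibly depending on both.

$(i)$ Suppose that for each $\F\in\mathcal F(\Theta)$, \eqref{att} holds with
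some law $Q=Q_{\F}$. Then there is $\F\in\mathcal F(\Theta)$, with parameters
$(\gamma_1,\rho_1)$, such that $Q_{\F}$ satisfies $\mathcal C(\gamma_1,\rho_1)$.

$(ii)$ If $v_k/\sqrt k\rightarrow\infty$, there are $\F\in\mathcal F(\Theta)$
and an admissible $k$ for which $v_k(T_{n,k}-\gamma_1)$ is not tight.

In both parts, $\F$ can be chosen in Hall's class, that is, with
$\Fb(x)=c_1x^{-1/\gamma_1}\{1+(c_2+o(1))x^{\rho_1/\gamma_1}\}$ and $c_2\ne0$.
\end{theorem}

\begin{theorem}\label{T2}
$(i)$ Let $Q$ have finite order. There is an estimator, depending only on $Q$,
which satisfies \eqref{att} for all $\F$ and $\G$ such that \eqref{so} holds and
$\kappa(Q)<\kappa^\ast(\gamma_1,\rho_1)$.

$(ii)$ Let $c>1$. There is an estimator, depending only on $c$, such that
$\sqrt k\,(T_{n,k}-\gamma_1)\rightarrow0$ in probability whenever \eqref{so}
holds, $k$ is admissible and $\Gb(cx)/\Gb(x)\rightarrow0$.
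\end{theorem}

\noindent If $\kappa(Q)\le2$, the inequality in $(i)$ always holds. Thus a
centred normal limit requires neither $\gamma_1<\gamma_2$ nor regular variation
of $\Gb$. The next theorem shows that the lower bound is the only obstruction.

\begin{theorem}\label{T3}
For every $\G$ and every non-empty open $\Theta$, a law $Q$ is attainable on
$\Theta$ if and only if it satisfies $\mathcal C(\gamma_1,\rho_1)$ for all
$(\gamma_1,\rho_1)\in\Theta$. If $\beta<\infty$, this is equivalent to
\begin{equation}\label{order}
\kappa(Q)\le\inf_{(\gamma_1,\rho_1)\in\Theta}
\Big(2+\frac{1+\beta\gamma_1}{|\rho_1|}\Big),
\end{equation}
and the estimator can then be chosen to depend on $Q$ only.
\end{theorem}

\noindent If $\Phi$ is finite everywhere, \eqref{C} forces the support of $Q$
to be $\R$. Otherwise \eqref{C} is void for large $C$. This gives a dichotomy.

\begin{corollary}\label{Cor}
Let $\Theta$ be non-empty and open. If $\Gb(cx)/\Gb(x)\rightarrow0$ for some
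$c>1$, every law is attainable on $\Theta$. If there is no such $c$, every
attainable law has support $\R$. In particular, the point mass at $0$ is
attainable in the first case and only then.
\end{corollary}

\section{\textbf{Examples}}\label{sec3}

\noindent Our estimators serve to locate the asymptotic boundary, and we make
no claim about their finite-sample behaviour.

\subsection{Pareto-type truncation}
Here $\kappa^\ast=2+(1+\gamma_1/\gamma_2)/|\rho_1|$. On the parameter set
$\{\gamma_1<\gamma_2,\ \rho_1<0\}$ of \citet{HNB}, the attainable laws are
exactly those of order at most $2$. One of them is
$(1-\eta)\delta_0+\eta\mathcal N(0,1)$, for any $0<\eta<1$, although $\delta_0$
is not attainable. Another is the law of $2^{-M}\lfloor2^M\xi\rfloor$, where
$\xi$ is standard normal and $M$ is an independent geometric variable. This law
is carried by the dyadic rationals. So there is no convolution theorem for
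pointwise limits. On the other hand, no law carried by a half-line is
attainable.

A bound on $|\rho_1|$ permits lighter tails. Let $Q_u$ have density
proportional to $\exp(-|x|^u)$, so that $\kappa(Q_u)=u$. One of the Burr designs
of \citet{HNB} has $\gamma_1=0.6$, $\rho_1=-2.4$ and $\gamma_2=1.4$, which gives
$\kappa^\ast\approx2.595$. Hence $Q_{2.5}$ is attainable on a neighbourhood of
$(0.6,-2.4)$, while $Q_{2.6}$ is attainable on none. For complete data the
critical order at that point is about $2.417$.

\subsection{Light truncation}
Exponential, Weibull and log-normal $\G$ fall in the first case of
Corollary~\ref{Cor}. This does not make truncation beneficial, because it also
reduces the admissible $k$. For instance, let $\Gb(x)=e^{-x}$ and let $\F$ be in
Hall's class. Then $\mathbb U_{F^\ast}(t)\sim\log t$, and the largest admissible
$k$ are of order $(\log n)^{2|\rho_1|/\gamma_1}$. For these $k$,
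Theorem~\ref{T2}$(ii)$ gives an error $o_{\PP}((\log n)^{\rho_1/\gamma_1})$. This
is of smaller order than the second-order term at the largest observation.

\subsection{An intermediate case}
The dichotomy is not decided by the moments of $\G$. Let
\[
-\log\Gb(e^t)=\int_0^t\min_{i\ge0}|v-2^i|\,dv,\qquad t\ge0.
\]
This integral is of order $t^2$, as for a log-normal law. Far from the origin,
its smallest increment over an interval of length $L$ is $L^2/4$, so
$\Phi(e^L)=e^{L^2/4}$. Every law of finite order is attainable, but $\delta_0$
is not.

\section{\textbf{Proofs}}\label{sec4}

\noindent We write
\[
\alpha:=1/\gamma_1,\quad b:=|\rho_1|/\gamma_1,\quad
a(t):=\A_{\F}(1/\Fb(e^t)),\quad t_n:=\log\mathbb U_{F^\ast}(n/k).
\]
Thus $\A_0(n/k)=a(t_n)$ and $\Fs(e^{t_n})=k/n$, and $x\mapsto|a(\log x)|$ is
regularly varying with index $-b$. By Theorem 2.3.9 of \citet{dHF}, condition
\eqref{so} is equivalent to
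\begin{equation}\label{so2}
\frac{\Fb(e^{t+v})}{\Fb(e^t)}=e^{-\alpha v}
\Big\{1+a(t)\frac{e^{-bv}-1}{\gamma_1\rho_1}+o(a(t))\Big\},
\qquad t\rightarrow\infty,
\end{equation}
for every real $v$. Since $\Gb$ is non-increasing, we have for $x<y$
\begin{equation}\label{sand}
p^{-1}(\Fb(x)-\Fb(y))\Gb(y)\le\Fs(x)\le p^{-1}\Fb(x)\Gb(x).
\end{equation}

\subsection{\textbf{Proof of Theorem \ref{T1}}}\label{sub1}

Choose $b>0$ and $0<\alpha_1<\alpha_2$ such that $(1/\alpha,-b/\alpha)\in\Theta$
for $\alpha_1<\alpha<\alpha_2$. In the Banach space $\R\times C_0[0,\infty)$,
with norm $|\alpha|+\|w\|_\infty$, consider the open set
\[
\mathcal M:=\{(\alpha,w):\ \alpha_1<\alpha<\alpha_2,\ \|w\|_\infty<1/2\}.
\]
We identify $(\alpha,w)$ with the df on $[1,\infty)$ defined by
\[
\Fb(e^t)=\exp\Big\{-\int_0^t\ell(v)\,dv\Big\},\qquad
\ell(t):=\alpha+(1+w(t))e^{-bt}.
\]
This df is in Hall's class and satisfies \eqref{so2} with
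$a(t)=-\gamma_1^2e^{-bt}$, so $\mathcal M\subset\mathcal F(\Theta)$. By
Scheff\'e's lemma, $\F\mapsto P_{\F}$ is continuous on $\mathcal M$ in total
variation. By \eqref{sand}, the hazard rate of $\log X_i$ is at least $\ell$.
Hence
\begin{equation}\label{haz}
\Fs(e^{t+v})\le e^{-\alpha v}\Fs(e^t),\qquad t,v\ge0.
\end{equation}

Put $u_k:=(\log k)/(2b)$. Call the pair $(n,k)$ \emph{balanced} for $\F$ if
\[
\Fs(e^{u_k+1})<k/n<\Fs(e^{u_k-1}).
\]
For fixed $(n,k)$ this is an open condition on $\F$. Along any sequence of
pairs balanced for $\F$ with $n$ increasing to infinity, we have
$k\rightarrow\infty$, $k/n\rightarrow0$ and $|t_n-u_k|<1$. It follows that
$\sqrt k\,a(t_n)=O(1)$. Such a sequence is a subsequence of an admissible one,
because every $k_n$ tending to infinity slowly enough is admissible and can be
used for the missing values of $n$.
\medskip

\noindent\emph{Assertion $(i)$.} For a compact interval $I$ with rational
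endpoints and an integer $q\ge1$, let $E(I,q)$ be the set of $\F\in\mathcal M$
such that
\[
P_{\F}^n\big(\sqrt k\,(T_{n,k}-\gamma_1)\in I\big)\ge1/q
\quad\text{for all $(n,k)$ balanced for $\F$ with }n\ge q.
\]
This set is closed in $\mathcal M$, since being balanced is an open condition
and the probability is upper semicontinuous in $\F$. The boundaries of these
countably many closed sets are nowhere dense. By Baire's theorem, some
$\F\in\mathcal M$ lies in none of the boundaries. We fix this $\F$.

Let $\delta>0$. Choose $I$ of length at most $\delta$ whose interior has positive
$Q_{\F}$-measure, and let $x_0$ be its centre. Then $\F\in E(I,q)$ for some $q$.
Otherwise the above probability would tend to $0$ along a sequence of balanced
pairs, contradicting \eqref{att}. By the choice of $\F$, the set $E(I,q)$
contains a ball of some radius $\epsilon>0$ about $\F$.

Given $x\in\R$, put $h:=x-x_0$ and define $L\ge0$ by
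$e^{bL}=1+C_1|h|/\epsilon$, where $C_1$ is the constant of Lemma~\ref{L1}. We
claim that
\begin{equation}\label{claim}
Q_{\F}(I+h)\ge\exp\{-q(C_1h^2D+\log2)\},\qquad
D:=\frac{2e^{\alpha L}\Phi(e^{L+2})}{1-e^{-\alpha}}.
\end{equation}
Here we may assume that $\Phi$ is finite everywhere, since \eqref{C} is void
otherwise. By \eqref{sand},
\[
\frac{\Fs(e^{u_k-L})}{\Fs(e^{u_k})}\le
\frac{\Fb(e^{u_k-L})}{\Fb(e^{u_k})-\Fb(e^{u_k+1})}\cdot
\frac{\Gb(e^{u_k-L})}{\Gb(e^{u_k+1})}.
\]
The first factor tends to $e^{\alpha L}/(1-e^{-\alpha})$. Every interval
$[t,t+1]$ with $t$ large contains some $u_k$, so the lower limit of the second
factor is at most $\Phi(e^{L+2})$. The left side is therefore at most $D$ for
infinitely many $k$.

For all large $k$ of this kind, Lemma~\ref{L1} supplies $n$ and
$\widetilde\F\in E(I,q)$, with tail index $\gamma_1+h/\sqrt k$, such that
$(n,k)$ is balanced for both $\F$ and $\widetilde\F$. Thus the event
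\[
B:=\{\sqrt k\,(T_{n,k}-\gamma_1)\in I+h\}
\]
has probability at least $1/q$ under $\widetilde\F$. The Kullback--Leibler
divergence satisfies
$\widetilde P(B)\log(1/P(B))\le\mathrm{KL}(\widetilde P,P)+\log2$ for any two
laws. With the bound of Lemma~\ref{L1}, this gives
$P_{\F}^n(B)\ge\exp\{-q(C_1h^2D+\log2)\}$. Since $I+h$ is closed,
\eqref{claim} follows from \eqref{att} and the portmanteau theorem.

Finally, $I+h\subset[x-\delta,x+\delta]$, and $e^L\le C(1+|x|)^{1/b}$ with $C$
independent of $x$. As $\alpha/b=1/|\rho_1|$ and $1/b=\gamma_1/|\rho_1|$,
inequality \eqref{claim} implies \eqref{C}.
\medskip

\noindent\emph{Assertion $(ii)$.} Suppose that tightness holds for all
$\F\in\mathcal M$ and all admissible $k$. Let $E_q$ be the set of
$\F\in\mathcal M$ such that $P_{\F}^n(v_k|T_{n,k}-\gamma_1|\le q)\ge3/4$ for all
balanced $(n,k)$ with $n\ge q$. As above, these sets are closed, and they cover
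$\mathcal M$. So one of them contains a ball about some $\F$.

Apply Lemma~\ref{L1} with $L=0$, $D=1$ and $h>0$ so small that
$\widetilde\F\in E_q$ and $C_1h^2\le1/8$. By Pinsker's inequality, the total
variation distance between $P_{\F}^n$ and $P_{\widetilde\F}^n$ is at most $1/4$.
Hence the events
\[
\{|T_{n,k}-\gamma_1|\le q/v_k\}\quad\text{and}\quad
\{|T_{n,k}-\gamma_1-h/\sqrt k|\le q/v_k\}
\]
have $P_{\F}^n$-probabilities at least $3/4$ and $1/2$. They are disjoint for
large $k$, which is a contradiction.\qed

\subsection{\textbf{Proof of Theorem \ref{T2}}}\label{sub2}

Fix $\F$, $\G$ and an admissible $k$. Then $t_n\rightarrow\infty$. The
statistics below are well defined with probability tending to one, and we set
them equal to $0$ when they are not.
\medskip

\noindent\emph{Step 1: pilot estimates.} Put
$\vartheta(v):=(1-e^{-bv})/(e^{\alpha v}-1)$. From \eqref{sm} and \eqref{so2},
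\[
s_m=s\Big\{1+a(m-1)\frac{\vartheta(1/2)-\vartheta(1)}{\gamma_1\rho_1}
+o(a(m))\Big\}.
\]
Since $\vartheta(1)/\vartheta(1/2)=(1+e^{-b/2})/(1+e^{\alpha/2})<1$, there is
$c_0\ne0$ such that
\begin{equation}\label{exp}
s_m-s\sim c_0a(m),\qquad\text{and so}\qquad
\frac{s_m-s}{s_{m-1}-s}\rightarrow r=e^{-b}.
\end{equation}

The \emph{label} of a pair consists of its window $\lceil\log X_i\rceil$ and the
indicator that it is a trial. Given the labels, the outcomes of the trials are
independent, with success probability $s_m$ in window $m$.

Use the first $\lfloor n/2\rfloor$ pairs as follows. Let $m^\circ$ be the largest
$m\ge1$ such that each of the windows $m$, $m+1$, $m+2$ contains at least
$e^{m^2}$ trials. Let $f_0,f_1,f_2$ be the success frequencies in these three
windows. By the law of large numbers, $m^\circ\rightarrow\infty$ in probability.
Conditioning on the labels gives
\[
f_i-s_{m^\circ+i}=O_{\PP}\big(e^{-(m^\circ)^2/2}\big)=o_{\PP}(|a(m^\circ)|),
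\]
because $|a(m)|\ge e^{-(b+1)m}$ for large $m$. By \eqref{exp}, the statistics
$\widehat s:=f_0$ and $\widehat r:=(f_2-f_1)/(f_1-f_0)$ are consistent for $s$
and $r$.

Define the residual bias
\[
\zeta_m:=\frac{s_m-\widehat rs_{m-1}}{1-\widehat r}-s.
\]
By \eqref{exp}, $\sup_{m\ge t_n/2}|\zeta_m/a(m)|=o_{\PP}(1)$. Potter's
inequalities and admissibility then give, for every $b'>b$,
\begin{equation}\label{bias}
\sup_{m\ge t_n/2}|\zeta_m|=o_{\PP}(1),\qquad
\sup_{m\ge t_n/2}e^{-b'(t_n-m)_+}\sqrt k\,|\zeta_m|=o_{\PP}(1).
\end{equation}

\noindent\emph{Step 2: the numbers of trials.} From now on, trials are taken
from the last $\lceil n/2\rceil$ pairs. Let $N_m$ be their number in window $m$.
Let $\mathcal S$ be the $\sigma$-field generated by the first
$\lfloor n/2\rfloor$ pairs and by all the labels.

Put $H(t):=\Fb(e^t)\Gb(e^t)$. For each $0<\lambda<\alpha+\beta$ there is
$c_\lambda>0$ such that
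\begin{equation}\label{potter}
H(t-v)\ge c_\lambda e^{\lambda v}H(t)
\quad\text{whenever $v\ge0$ and $t-v$ is large enough.}
\end{equation}
Indeed, if $0<\beta'<\beta$, there is $c>1$ with $\Gb(x)\ge c^{\beta'}\Gb(cx)$
for large $x$. Iteration and monotonicity give
$\Gb(x)/\Gb(y)\ge c^{-\beta'}(y/x)^{\beta'}$ for $y\ge x$ and large $x$. This
bound is trivial for $\beta'=0$. Potter's inequality for $\Fb$ now yields
\eqref{potter}.

The variable $N_m$ is binomial with mean
$\lceil n/2\rceil p^{-1}(\Fb(e^{m-1})-\Fb(e^m))\Gb(e^m)$, and
$k/n\le H(t_n)/p$ by \eqref{sand}. So there is $c_3>0$ such that, for large $n$,
we have $\E N_m\ge2c_3kH(m)/H(t_n)$ for $t_n/2\le m\le t_n$. By \eqref{potter},
the sum of $1/\E N_m$ over these $m$ is $O(1/k)$. Chebyshev's inequality shows
that, with probability tending to one,
\begin{equation}\label{count}
N_m\ge c_3\,k\,H(m)/H(t_n)\quad\text{for all integers }m\in[t_n/2,t_n].
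\end{equation}

The statistic $\widehat m:=\lceil\log X_{n-2k:n}\rceil$ is
$\mathcal S$-measurable. For some constant $C$, with probability tending to one,
\begin{equation}\label{mhat}
t_n-C\le\widehat m\le t_n+1.
\end{equation}
The upper bound holds because the number of $X_i$ above $e^{t_n}$ is binomial
with mean $k$. The lower bound holds because, by \eqref{potter} and
\eqref{count}, a window at bounded distance below $t_n$ contains more than $2k$
trials.
\medskip

\noindent\emph{Step 3: proof of $(ii)$.} Let $L:=\lceil\log c\rceil$ and
$m:=\widehat m-L-1$. Let $f$ and $f'$ be the success frequencies in windows $m$
and $m-1$, and put
\[
T_{n,k}:=g\Big(\frac{f-\widehat rf'}{1-\widehat r}\Big).
\]
By \eqref{count} and \eqref{mhat}, with probability tending to one,
\[
\min(N_m,N_{m-1})/k\ge c_3\Gb(e^{t_n-L})/\Gb(e^{t_n}),
\]
and the right side tends to infinity. Given $\mathcal S$, the argument of $g$
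therefore has variance $o_{\PP}(1/k)$. Its conditional mean is $s+\zeta_m$, and
$\zeta_m=o_{\PP}(k^{-1/2})$ by \eqref{bias} and \eqref{mhat}. The delta method
proves $(ii)$.
\medskip

\noindent\emph{Step 4: a sequence of estimators.} Fix a non-decreasing function
$J$, with positive integer values, which tends to infinity. Put
\[
\sigma^2:=g'(s)^2s(1-s)\frac{1+r^2}{(1-r)^2},
\]
let $\widehat\sigma^2$ be its value at $(\widehat s,\widehat r)$, and set
$K:=\lceil\widehat\sigma^2k\rceil$. For $1\le j\le J(\widehat m)$, let $m_j$ be
the largest $m$ with $\min(N_m,N_{m-1})\ge2\cdot4^jK$. Number the trials of each
window in their order of appearance. Let $\bar f_j$ and $\bar f_j'$ be the
success frequencies among the trials numbered $4^jK+1,\dots,2\cdot4^jK$ in windows
$m_j$ and $m_j-1$ respectively. No trial is used twice, and the choice of trials
is $\mathcal S$-measurable. Define
\[
\widetilde s_j:=\frac{\bar f_j-\widehat r\bar f_j'}{1-\widehat r},\qquad
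Z_{n,j}:=\sqrt k\,g(\widetilde s_j),\qquad
e_{n,j}:=Z_{n,j}-\sqrt k\,\gamma_1.
\]
For $j>J(\widehat m)$, repeat the values at $j=J(\widehat m)$.

Suppose that $(d_j)$ is a non-decreasing non-negative sequence such that, for
some $c_4>0$, all large $t$ and all $j\le J(t+1)$,
\begin{equation}\label{depth}
d_j\le t/3\qquad\text{and}\qquad H(t-d_j)\ge c_44^jH(t).
\end{equation}
We show that, for every $b'>b$,
\begin{equation}\label{ladder}
(e_{n,j})_{j\ge1}\toD(2^{-j}\xi_j)_{j\ge1},\qquad
\sup_{j\ge1}e^{-b'd_j}|e_{n,j}|=O_{\PP}(1).
\end{equation}
Here the $\xi_j$ are independent standard normal variables, and the convergence
is that of finite-dimensional distributions.

Take a large constant $C$ and $m=\lfloor t_n-d_j-C\rfloor$. By
\eqref{potter}--\eqref{depth}, with probability tending to one and simultaneously
for $j\le J(\widehat m)$,
\[
\min(N_m,N_{m-1})\ge c_3c_4c_\lambda e^{\lambda C}4^jk\ge2\cdot4^jK.
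\]
On this event $m_j\ge t_n-d_j-C-1\ge t_n/2$. Write
$\widetilde s_j-s=\zeta_{m_j}+\nu_j$. By \eqref{bias}, both $\max_j|\zeta_{m_j}|$
and $\max_je^{-b'd_j}\sqrt k\,|\zeta_{m_j}|$ are $o_{\PP}(1)$.

Given $\mathcal S$, the $\nu_j$ are independent and centred, with variances at
most $(1+\widehat r^{\,2})/((1-\widehat r)^24^jK)$. Hence
$k\sum_j\nu_j^2=O_{\PP}(1)$. For fixed $j$, the central limit theorem for binomial
variables shows that the conditional law of $\sqrt k\,g'(s)\nu_j$ tends in
probability to $\mathcal N(0,4^{-j})$. We also have
$\max_j|\widetilde s_j-s|=o_{\PP}(1)$, and $g$ is continuously differentiable near
$s$. Both parts of \eqref{ladder} follow.
\medskip

\noindent\emph{Step 5: proof of $(i)$.} Put $\kappa:=\max(\kappa(Q),2)$. In the
notation of Lemma~\ref{L2}, we have $\omega_\delta(y)=O(y^{u-2})$ as
$y\rightarrow\infty$, for all $u>\kappa$ and $\delta>0$. So the sequences
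$(4^{jR})_{j\ge1}$, with $R>0$ rational and $(\kappa-2)R<1$, are moderate. Let
$\Psi$ be the map which Lemma~\ref{L2} associates with this countable family.
Take $J(t):=\lceil\sqrt{\max(t,1)}\,\rceil$ and
\begin{equation}\label{est}
T_{n,k}:=k^{-1/2}\,\Psi(Z_{n,1},Z_{n,2},\dots).
\end{equation}
This estimator depends only on $Q$, and
$\sqrt k\,(T_{n,k}-\gamma_1)=\Psi(e_{n,1},e_{n,2},\dots)$.

The assumption $\kappa(Q)<\kappa^\ast(\gamma_1,\rho_1)$ gives
$(\kappa-2)b<\alpha+\beta$. We may thus choose $b'>b$ and
$0<\lambda<\alpha+\beta$ such that $R:=b'/\lambda$ is rational and
$(\kappa-2)R<1$. By \eqref{potter}, condition \eqref{depth} holds with
$d_j=(j\log4)/\lambda$, and then $e^{b'd_j}=4^{jR}$. Now \eqref{ladder} and
Lemma~\ref{L2} give \eqref{att}.\qed

\subsection{\textbf{Proof of Theorem \ref{T3}}}

Let $Q$ be attainable on $\Theta$ and let $(\gamma_1,\rho_1)\in\Theta$. Apply
Theorem~\ref{T1}$(i)$ to the non-empty open set
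$\{(\gamma',\rho')\in\Theta:\gamma'<\gamma_1,\ \rho'<\rho_1\}$. Then $Q$ satisfies
$\mathcal C(\gamma',\rho')$ at some point of this set. Since $\Phi$ is
non-decreasing, it satisfies $\mathcal C(\gamma_1,\rho_1)$ as well.

Conversely, let $Q$ satisfy $\mathcal C(\gamma_1,\rho_1)$ throughout $\Theta$. We
distinguish three cases.
\medskip

\noindent\emph{Case 1: $\beta<\infty$.} Since $\Phi(c)\le c^\beta$, condition
\eqref{C} implies \eqref{order}. The infimum in \eqref{order} is not attained,
because $\Theta$ is open and $\kappa^\ast$ is strictly monotone in $\rho_1$. So
\eqref{order} gives $\kappa(Q)<\kappa^\ast$ throughout $\Theta$, and
Theorem~\ref{T2}$(i)$ shows that $Q$ is attainable. This also proves the last
assertion of the theorem.
\medskip

\noindent\emph{Case 2: $\Phi(c)=\infty$ for some $c$.} Add $k^{-1/2}V$ to the
estimator of Theorem~\ref{T2}$(ii)$, where $V$ is an independent variable with law
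$Q$.
\medskip

\noindent\emph{Case 3: $\beta=\infty$ and $\Phi$ is finite everywhere.} Then $Q$
has support $\R$. By supermultiplicativity and monotonicity, $\Phi$ grows faster
than every power. Let $d_j$ be the least integer $d\ge0$ with $\Phi(e^d)\ge4^j$, so
that $d_j\uparrow\infty$. For fixed $j$ and all large $t$, we have $d_j\le t/3$ and
$\Gb(e^{t-d_j})\ge\frac124^j\Gb(e^t)$. Hence \eqref{depth} holds for every $\F$ if
$J$ grows slowly enough, at a speed depending on $\G$.

Let $b^\ast:=\sup_\Theta|\rho_1|/\gamma_1$ and $0<b'<b^\ast$. We check that
$(e^{b'd_j})_j$ is moderate. Use \eqref{C} at a point of $\Theta$ where
$b'':=|\rho_1|/\gamma_1>b'$. It gives constants $C'$ and $N$ such that
\[
\omega_\delta(y)\le C'y^N\Phi(C'y^{1/b''}),\qquad y\ge1.
\]
Choose $\epsilon>0$ with $b'/b''<1-2\epsilon$. For fixed $C$ and large $j$,
\[
\omega_\delta(Ce^{b'd_j})\le C''e^{Nb'd_j}\Phi(e^{(1-2\epsilon)d_j})
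\le C''e^{Nb'd_j}\frac{\Phi(e^{d_j-1})}{\Phi(e^{\epsilon d_j})}.
\]
The right side is $o(4^j)$, because $\Phi(e^{d_j-1})<4^j$ and $\Phi$ grows faster
than every power.

Apply Lemma~\ref{L2} to these sequences, with $b'$ rational, and define $T$ by
\eqref{est}. Every $\F\in\mathcal F(\Theta)$ has $b<b^\ast$, since $\Theta$ is
open. Thus \eqref{ladder}, with a rational $b'\in(b,b^\ast)$, gives
\eqref{att}.\qed

\section{\textbf{Appendix}}

\noindent The first lemma uses the notation of Subsection~\ref{sub1}.

\begin{lemma}\label{L1}
For $\F\in\mathcal M$ there is a constant $C_1$ with the following property. Let
$h\in\R$ and $L\ge0$ be such that the closed ball of radius $C_1|h|e^{-bL}$ about
$\F$ lies in $\mathcal M$. Let $D<\infty$, and let $k\rightarrow\infty$ along a
sequence on which $\Fs(e^{u_k-L})\le D\,\Fs(e^{u_k})$. Put
$n:=\lceil k/\Fs(e^{u_k})\rceil$. Then, for large $k$, the ball contains a df
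$\widetilde\F$ with tail index $\gamma_1+h/\sqrt k$ such that $(n,k)$ is balanced
for both $\F$ and $\widetilde\F$, and
\[
\mathrm{KL}(P_{\widetilde\F}^n,P_{\F}^n)\le C_1h^2D.
\]
\end{lemma}

\begin{proof}
Put $\Delta:=(\gamma_1+h/\sqrt k)^{-1}-\alpha$, so that
$\sqrt k\,|\Delta|\le2\alpha^2|h|$ for large $k$. Let $t^\ast:=u_k-L$ and
$\varphi(t):=\min\{1,(t-t^\ast)_+\}$. Define $\widetilde\F$ through
$\widetilde\ell:=\ell+\Delta\varphi$. Its coordinates are
\[
\widetilde\alpha=\alpha+\Delta,\qquad
\widetilde w(t)=w(t)-\Delta e^{bt}(1-\varphi(t)).
\]
Since $e^{bu_k}=\sqrt k$, its distance from $\F$ is, for large $k$, at most
\[
2|\Delta|e^{b(t^\ast+1)}\le4\alpha^2e^b|h|e^{-bL}.
\]

Let $\Lambda:=(d\widetilde\F/d\F)(X_1)$, and let $\E$ denote expectation under
$P_{\F}$. Then $dP_{\widetilde\F}/dP_{\F}=\Lambda/\E\Lambda$. We have $\Lambda=1$ if
$\log X_1\le t^\ast$. If $\log X_1=t^\ast+v$ with $v>0$, then
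\[
|\Lambda-1|\le(1+|\Delta|/\alpha)e^{|\Delta|v}-1
\le|\Delta|(1/\alpha+v)e^{|\Delta|v}.
\]
By \eqref{haz}, the excess $v$, given that it is positive, is stochastically
smaller than an exponential variable of rate $\alpha$. For large $k$ we have
$|\Delta|\le\alpha/4$, and therefore
\begin{equation}\label{chi}
n\,\E(\Lambda-1)^2\le C\Delta^2n\Fs(e^{t^\ast})\le C'h^2D,
\end{equation}
where $C$ and $C'$ depend only on $\alpha$. In particular $\E\Lambda\rightarrow1$.
Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence gives, for
large $k$,
\[
\mathrm{KL}(P_{\widetilde\F}^n,P_{\F}^n)
\le n\,\mathrm{Var}(\Lambda)/(\E\Lambda)^2\le2C'h^2D.
\]

By \eqref{chi} and the Cauchy--Schwarz inequality,
$\E[(\Lambda-1)\mathbf 1(X_1>e^{u_k})]=O(\sqrt k/n)$. So the probability of
$\{X_1>e^{u_k}\}$ is asymptotic to $k/n$ under both laws. Since \eqref{haz} holds
for both, with rate at least $\alpha_1$, the pair $(n,k)$ is eventually balanced
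for both.
\end{proof}

\noindent For a law $Q$ with support $\R$, define the finite quantities
\[
\omega_\delta(y):=\sup_{|x|\le y}\frac{-\log Q([x-\delta,x+\delta])}{1+x^2}.
\]
A non-decreasing sequence $B=(B_j)_{j\ge1}$ with $B_1\ge1$ is called
\emph{moderate} if $\omega_\delta(CB_j)=o(4^j)$ for all $\delta,C>0$. We write
$\varepsilon:=(2^{-j}\xi_j)_{j\ge1}$ for the limit in \eqref{ladder}.

\begin{lemma}\label{L2}
Let $Q$ have support $\R$, and let $\mathcal B$ be a non-empty countable family of
moderate sequences. There is a randomized real-valued map $\Psi$ on bounded real
sequences with the following properties.

$(i)$ $\Psi(z_1+\theta,z_2+\theta,\dots)=\Psi(z_1,z_2,\dots)+\theta$ for all
$\theta\in\R$.

$(ii)$ Let $e_n=(e_{n,j})_{j\ge1}$ be random bounded sequences, independent of the
randomization. Suppose that their finite-dimensional distributions converge to
those of $\varepsilon$, and that $\sup_j|e_{n,j}|/B_j=O_{\PP}(1)$ for some
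$B\in\mathcal B$. Then $\Psi(e_n)\toD Q$.
\end{lemma}

\begin{proof}
We first build estimates whose errors have light tails. From them we obtain, for
each $x$, a rule whose law at $\varepsilon$ is an atom at $x$ plus a measure
dominated by $Q/4$. We then mix over $x$.
\medskip

\noindent\emph{Step 1: a dominating sequence.} List $\mathcal B$ as
$B^{(1)},B^{(2)},\dots$, with repetitions if necessary, and put
$M_j^{(l)}:=l\max_{i\le l}B_j^{(i)}$. For each $l$, we have
$\omega_{1/l}(lM_j^{(l)})\le4^j/l$ for large $j$. Choose $l(j)\uparrow\infty$ so
slowly that this holds with $l=l(j)$ for all large $j$. Then $M_j:=M_j^{(l(j))}$ is
moderate, and $B_j=o(M_j)$ for every $B\in\mathcal B$.
\medskip

\noindent\emph{Step 2: successive projections.} For $l\ge1$, start from $z_l$ and
project it successively on the intervals $[z_j-M_j,z_j+M_j]$, $j=l+1,l+2,\dots$.

Suppose that $|z_j|\le CB_j$ for all $j$, with $B\in\mathcal B$. Every bounded
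sequence satisfies this for some $C$. Choose $i>l$ such that $CB_j\le M_j/2$ for
$j\ge i$. From index $i$ on, the $j$th interval contains $[-M_j/2,M_j/2]$. So the
iterates from index $i$ on have modulus at most $3M_i/2$, and they stop moving once
$M_j\ge3M_i$. Call the final value $\tau_l(z)$.

The map $\tau_l$ commutes with shifts. On $\{z:\sup_j|z_j|/B_j\le C\}$ it coincides
with a continuous function of finitely many coordinates. Consequently, under the
assumptions of $(ii)$,
\begin{equation}\label{fidi}
(\tau_l(e_n))_{l\ge1}\toD(\tau_l(\varepsilon))_{l\ge1}
\end{equation}
in the sense of finite-dimensional distributions.

Put $\varepsilon_j^\ast:=\sup_{i\ge j}|\varepsilon_i|$ and
$S:=\sup_l|\tau_l(\varepsilon)|$. A projection moves a point towards the centre of
the interval, without passing it. Therefore
\[
|\tau_l(\varepsilon)|\le\varepsilon_l^\ast\quad\text{and}\quad
S\le M_j+\varepsilon_j^\ast\qquad\text{for all }l,j\ge1.
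\]
The Gaussian tail bound then gives
\[
\PP(S>2y)\le\PP(\varepsilon_j^\ast>y)\le4\exp(-4^jy^2/2),\qquad y\ge M_j.
\]

Let $\Omega_\delta(y):=\sup_{|x|\le y}1/Q([x-\delta,x+\delta])$. If
$M_j\le y<M_{j+1}$ and $y\rightarrow\infty$, then
\[
\log\Omega_\delta(5y)\le26y^2\omega_\delta(5M_{j+1})=o(4^jy^2).
\]
Hence $\Omega_\delta(5y)\PP(S>2y)\le4e^{-y^2}$ for large $y$. Summing over the events
$\{2y<S\le2y+2\}$, with $y$ an integer, we obtain
\begin{equation}\label{integ}
\E\,\Omega_\delta(q+1+2S)<\infty\qquad\text{for all }\delta>0,\ q\ge0.
\end{equation}

\noindent\emph{Step 3: a rule aiming at $x$.} Fix $x\in\R$ and put
$q:=\lceil|x|\rceil$. Since $\varepsilon_l^\ast\rightarrow0$ almost surely,
\eqref{integ} lets us choose $l_1<l_2<\cdots$, depending on $x$ only through $q$,
such that
\begin{equation}\label{lm}
2\,\E\big[\mathbf 1(\varepsilon_{l_m}^\ast>2^{-m-2})\,
\Omega_{2^{-m-1}}(q+1+2S)\big]\le2^{-m-2}.
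\end{equation}
Let $Q_{m,y}$ be the probability law proportional to $(1-2^m|w-y|)_+\,Q(dw)$. It is
carried by $[y-2^{-m},y+2^{-m}]$, is weakly continuous in $y$, and satisfies
\begin{equation}\label{dom}
Q_{m,y}\le2\,\Omega_{2^{-m-1}}(|y|)\,Q.
\end{equation}
Fix a continuous function $\chi:[0,\infty)\rightarrow[0,1]$ which equals $0$ on
$[0,1/2]$ and $1$ on $[1,\infty)$.

Given $z$, put $D_m:=\tau_{l_m}(z)-\tau_{l_{m+1}}(z)$ and $W_1:=x$. At stage $m\ge1$,
with probability $\chi(2^m|D_m|)$, \emph{redraw}: generate $W_{m+1}$ from
$Q_{m,W_m+D_m}$. Otherwise keep $W_{m+1}:=W_m$. Set $V_m:=\tau_{l_m}(z)+W_m$. In both
cases
\begin{equation}\label{cauchy}
|V_{m+1}-V_m|=|W_{m+1}-W_m-D_m|\le2^{-m}.
\end{equation}
So $\Psi_x(z):=\lim V_m$ exists. It commutes with shifts, because a shift leaves the
$D_m$, and hence the $W_m$, unchanged.

The law of $W_{m+1}$ given $(W_m,D_m)$ is weakly continuous in $(W_m,D_m)$. By
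induction, the law of $V_m$ is a weakly continuous function of
$(\tau_{l_1}(z),\dots,\tau_{l_m}(z))$. Moreover $|\Psi_x(z)-V_m|\le2^{1-m}$ for every
$z$. Thus \eqref{fidi} implies
\begin{equation}\label{convx}
\Psi_x(e_n)\toD\Psi_x(\varepsilon).
\end{equation}

Now take $z=\varepsilon$. By \eqref{cauchy},
\[
|W_m+D_m|=|V_m-\tau_{l_{m+1}}(\varepsilon)|\le q+1+2S.
\]
A redraw at stage $m$ requires $|D_m|>2^{-m-1}$, and hence
$\varepsilon_{l_m}^\ast>2^{-m-2}$. By \eqref{lm} and \eqref{dom}, for every Borel set
$A$,
\[
\PP(\text{redraw at stage }m,\ W_{m+1}\in A)\le2^{-m-2}Q(A).
\]
In particular, there are almost surely finitely many redraws. Since
$\tau_l(\varepsilon)\rightarrow0$, the limit $\Psi_x(\varepsilon)$ equals $x$ if there
is no redraw, and equals the last value drawn otherwise. Its law is therefore
\[
\mathcal K(x,\cdot)=(1-\eta(x))\delta_x+\Pi(x,\cdot),
\]
where $\Pi$ is a measurable kernel with $0\le\Pi(x,\cdot)\le Q/4$, and
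$\eta(x)=\Pi(x,\R)\le1/4$.
\medskip

\noindent\emph{Step 4: the choice of $x$.} For $f\in L^\infty(Q)$, let $\Pi^\ast f$ be
the $Q$-density of the signed measure $\int f(x)\Pi(x,\cdot)\,Q(dx)$. Then
$\|\Pi^\ast f\|_\infty\le\|f\|_\infty/4$. So $f\mapsto1+\eta f-\Pi^\ast f$ is a
contraction of $L^\infty(Q)$ with constant $1/2$. Its fixed point $f$ satisfies
$\|f\|_\infty\le2$ and $\|f-1\|_\infty\le\|f\|_\infty/2\le1$. Thus $f\ge0$.

The fixed point equation says that
\[
\int\mathcal K(x,\cdot)f(x)\,Q(dx)=Q.
\]
Comparing total masses shows that $fQ$ is a probability law. Draw $x$ from $fQ$,
independently of everything else, and put $\Psi:=\Psi_x$. Then $(i)$ holds and
$\Psi(\varepsilon)$ has law $Q$. Assertion $(ii)$ follows by integrating
\eqref{convx} over $x$.
\end{proof}

\end{document}
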